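\documentclass[letterpaper,10pt,conference]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\newcommand{\mc}{\mathcal}
\newcommand{\one}{\mathbf{1}}
\newcommand{\T}{^\top}
\newcommand{\inv}{^{-1}}
\newcommand{\Vh}{\overline{V}}
\newcommand{\Vl}{\underline{V}}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{assumption}[theorem]{Assumption}
\theoremstyle{definition}
\newtheorem{defn}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}

\title{\LARGE\bf Common Voltage Floors Characterize Plug-and-play Solvability of DC Microgrids with Bounded Tie Conductances}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper determines when resistive DC microgrids with constant-power loads can be interconnected freely without losing solvability of the power flow equations. We allow any number of copies of finitely many microgrids. Tie lines are restricted only by the classes of the ports they join and by bounds on the total conductance at each port, and microgrids that cannot operate in island mode are supplied hierarchically. We prove that all such interconnections are feasible if and only if the microgrids support a common voltage floor, which consists of one number per class. The condition is checked on each microgrid separately, is convex in the squared voltages, and gives the exact worst-case voltage at every node.

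For microgrids that can operate in island mode and have a single class of ports, we classify all maximal plug-and-play families. We also show that their condition stays exact up to a relative load margin $O(\delta)$ if every tie line has conductance $\delta$. In contrast, if tie lines are bundled in seven-pin plugs and sockets, exact plug-and-play solvability is undecidable.
\end{abstract}

\section{Introduction}
It should be possible to connect a DC microgrid to its neighbors without studying the whole power grid first. Constant-power loads make this difficult. Their power flow equations need not have a solution, and reinforcing a grid can destroy a solution that existed before \cite{braess}. It is therefore not enough that every microgrid works in island mode.

For a single grid that is fully known, solvability is well understood. An explicit sufficient condition was given in \cite{sp}, an algorithm based on monotonicity in \cite{matveev}, and a necessary and sufficient matrix inequality in \cite{parts}.

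Much less is known when the topology is left open. Jeeninga, De Persis and van der Schaft \cite{source} reserve a conductance for future lines at each load, represent it by a virtual shunt, and derive a sufficient condition for attaching one more microgrid. Their condition uses data of the entire existing grid, and they leave open how conservative it is. Belk \textit{et al.} \cite{belk} give a tight bound on the product of total demand and total line resistance. Both grow with the grid, so this bound cannot certify unlimited growth. The topology-independent certificates in \cite{chevalier,gorbunov} concern the small-signal stability of an operating point rather than its existence. We are not aware of an exact criterion for given microgrids to be feasible in interconnections of every size.

The goal of this paper is to give such a criterion. As in \cite{source}, the total conductance of the tie lines at a port is bounded, and microgrids that depend on others are ordered in a hierarchy. We obtain the following results.
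\begin{enumerate}
\item[(i)] All interconnections of copies of given microgrids are feasible if and only if the microgrids support a common \emph{voltage floor} (Theorem~\ref{main}). Roughly, each microgrid must hold its ports above the floor while its neighbors sit at the floor. Virtual shunts correspond to the floor zero.
\item[(ii)] If island mode is always allowed and all ports are of one class, each microgrid is summarized by one interval. Compatibility is then a pairwise property, and the maximal plug-and-play families are indexed by one voltage (Theorem~\ref{universal}). Admitting only tie lines of conductance $\delta$ raises the load limit by at most a factor $1+O(\delta)$ (Theorem~\ref{cables}).
\item[(iii)] If lines are attached in bundles of seven, through plugs and sockets, no algorithm decides whether all assemblies of a given microgrid are feasible (Theorem~\ref{undecidable}).
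\end{enumerate}

The sufficiency in (i) is a comparison argument, close in spirit to the monotone assume-guarantee designs of Zonetti \textit{et al.} \cite{zonetti}. The novelty is the necessity: in this model, no topology-independent certificate of any form can accept more than a voltage floor does. The proof extracts the floor from a family of radial grids. These can be very large, and for one specific interconnection, or a bounded number of copies, the condition is only sufficient.

\subsection{Organization of the Paper}
Section~\ref{prelim} fixes notation and Section~\ref{feas} recalls a comparison principle. Section~\ref{unknown} proves the main theorem, derives its consequences and gives an example. Section~\ref{standard} treats standardized cables and connectors. Section~\ref{concl} closes with open problems.

\section{Preliminaries}\label{prelim}
\subsection{Notation}
Inequalities and squares of vectors are taken entry by entry, and a vector is compared with a scalar in the same way. We write $\one$ for the all-ones vector, $I$ for the identity matrix, and $[x]$ for the diagonal matrix with diagonal $x$.

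\subsection{Graphs and M-matrices}
Graphs are finite and undirected. The line between nodes $i$ and $j$ has conductance $\gamma_{ij}>0$, and $\gamma_{ij}=0$ if there is no line. The Laplacian $Y$ is given by $(YV)_i=\sum_j\gamma_{ij}(V_i-V_j)$.

We use the following standard fact \cite{bp}. Let the nodes be split into sets $L$ and $S$, with every node of $L$ path-connected to $S$. For every vector $E\ge0$, the matrix $Y_{LL}+[E]$ is an invertible M-matrix. Its inverse is nonnegative, and $-(Y_{LL}+[E])\inv Y_{LS}V_S>0$ whenever $V_S>0$.

\section{Feasibility and Subsolutions}\label{feas}
A \emph{grid} is a graph whose nodes are sources ($S$) or loads ($L$). Each source has a prescribed positive voltage. Each load $i$ has a demand $P_i\in\mathbb R$, so junctions ($P_i=0$) and constant-power generators ($P_i<0$) count as loads. A \emph{profile} is a positive vector $V$ of node voltages with the prescribed values at the sources. The current balance at load $i$ is
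\begin{equation*}
F_i(V):=(YV)_i+P_i/V_i .
\end{equation*}

\begin{defn}
A profile $V$ is a \emph{solution} if $F(V)=0$, and a \emph{subsolution} if $F(V)\le0$. A grid is \emph{feasible} if it has a solution.
\end{defn}

Thus a solution satisfies the power flow equations $[V_L](Y_{LL}V_L+Y_{LS}V_S)+P=0$. The function $F_i$ is nonincreasing in $V_j$ for $j\ne i$. The next consequence of this is well known in similar forms \cite{matveev,parts}.

\begin{lemma}\label{greatest}
Let $c$ be a vector and $M>0$. If the set of profiles with $V\le M$ and $F(V)\le c$ is nonempty, it has a greatest element. If the set of all subsolutions is nonempty and bounded, its greatest element is a solution.
\end{lemma}
\begin{proof}
Let $\hat V$ be the entrywise supremum of the first set. Fix a load $i$ and members $V^n$ with $V^n_i\to\hat V_i$. The inequality $F_i(V^n)\le c_i$ is preserved when all entries $j\neq i$ are raised to $\hat V_j$. In the limit, $F_i(\hat V)\le c_i$.

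If the greatest subsolution had $F_i<0$, a small increase of its $i$-th entry would give a greater subsolution.
\end{proof}

We call this solution the \emph{high-voltage solution}.

\section{Microgrids with an Unknown Interconnection Topology}\label{unknown}

\subsection{System description}
A \emph{catalogue} is a finite list of grids $\mc M_1,\dots,\mc M_m$, called microgrids. Some of their nodes, loads or sources, are \emph{ports}. Port $i$ has a class $\tau(i)$ and bounds $0\le e_i<E_i<\infty$. A symmetric relation $\sim$ is given on the classes that occur, and ports $i,j$ are \emph{compatible} if $\tau(i)\sim\tau(j)$. A port with $e_i>0$ is a \emph{supply port}. For nodes that are not ports we put $e_i=E_i=0$.

\begin{defn}
An \emph{interconnection} consists of finitely many copies of microgrids from the catalogue, together with \emph{tie lines} between compatible ports of different copies. The total tie conductance at each copy of port $i$ must lie in $[e_i,E_i]$. The interconnection is \emph{radial} if contracting every copy to a point leaves a tree. The catalogue is \emph{plug-and-play solvable} if all interconnections are feasible.
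\end{defn}

The bound $E_i$ plays the role of the virtual shunt in \cite{source}. Supply ports model microgrids that must stay connected, and for these we adapt the hierarchy of \cite{source}.

\begin{assumption}\label{as}
The catalogue has the following properties:
\begin{enumerate}
\item[i)] Every port is compatible with at least one port;
\item[ii)] Every load is path-connected, within its own microgrid, to a source or to a supply port;
\item[iii)] A supply port of $\mc M_k$ is compatible only with ports of microgrids $\mc M_l$ with $l<k$.
\end{enumerate}
\end{assumption}

Assumption~\ref{as} is in force throughout this section. It yields voltage bounds that do not depend on the size of the grid.

\begin{lemma}\label{bounds}
There are constants $0<\Vl\le\Vh$, depending only on the catalogue, such that every subsolution of every interconnection is at most $\Vh$, and every high-voltage solution is at least $\Vl$.
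\end{lemma}
\begin{proof}
Let $n$ be the number of nodes in the catalogue and $p=\max|P_i|$. Let $d>0$ be an upper bound for the numbers $Y_{ii}+E_i$ of the microgrids. Let $\gamma>0$ be a lower bound for their line conductances and for the nonzero $e_i$.

Take a subsolution $V$ and put $\Delta_i=\max_jV_j-V_i\ge 0$. At a load with $V_i\ge1$, the inequality $F_i(V)\le0$ gives
\begin{equation*}
\textstyle\sum_j\gamma_{ij}\Delta_j\le d\Delta_i+p .
\end{equation*}
Hence $\Delta_j\le(d\Delta_i+p)/\gamma$ for every neighbor $j$ in the same copy. If $i$ is a supply port, the same bound holds for at least one neighbor across a tie line.

Start at a node with $\Delta_i=0$ and follow a simple path within its copy to a source or supply port. At a supply port, cross to a neighbor as above and repeat. Stop at the first node that is a source or has voltage below $1$. By Assumption~\ref{as} this takes at most $n$ steps. At the last node we have $\Delta_i\le R$, where $R$ is the $n$-th iterate of $t\mapsto(dt+p)/\gamma$ at $0$. We may thus take $\Vh=R+\max\{1,\max V_S\}$, where $V_S$ lists all source voltages of the catalogue.

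Now let $V$ be a high-voltage solution. If $P_i>0$, then $V_i^2\ge P_i/d$. Otherwise $\partial F_i/\partial V_i<0$, and raising $V_i$ would give a greater subsolution. If the least voltage is attained at a load with $P_i\le0$, then $(YV)_i\ge0$, so it is also attained at all neighbors of $i$. By Assumption~\ref{as} every load is path-connected to a source. The least voltage is therefore attained at a source or at a load with $P_i>0$, which gives $\Vl$.
\end{proof}

\subsection{Virtual sources and voltage floors}
A virtual shunt ties a port to ground. We tie it instead to a virtual source, at the lowest voltage that a neighbor is allowed to have. A \emph{voltage floor} is a vector $u\ge0$ indexed by the classes. For a port $i$ we put
\begin{equation*}
w_i:=\min\{u_\beta\mid\beta\sim\tau(i)\},
\end{equation*}
and $w_i:=0$ for all other nodes.

\begin{defn}
A microgrid \emph{supports} the floor $u$ if it has a profile $x$, called a \emph{witness}, such that
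\begin{align}
x_i&\ge u_{\tau(i)}&&\text{at all ports }i,\label{guarantee}\\
F_i(x)+g_i(x_i-w_i)&\le0&&\text{at all loads }i,\label{balance}
\end{align}
both for $g_i=e_i$ and for $g_i=E_i$. Here $F$ is the current balance of the microgrid without tie lines.
\end{defn}

Multiplied by $x_i$, the left-hand side of \eqref{balance} becomes
\begin{equation}\label{psi}
\Psi_i:=P_i+\sum_j\gamma_{ij}(x_i^2-x_ix_j)+g_i(x_i^2-x_iw_i).
\end{equation}
The function $\sqrt{st}$ is concave and $w_i$ is a minimum of entries of $u$. Hence $\Psi_i$ is jointly convex in $(x^2,u^2,P)$ for fixed $g_i\ge0$. This change of variables is familiar from optimal power flow \cite{ganlow}. Note also that $\Psi_i$ is affine in $g_i$.

\begin{lemma}\label{sufficient}
If all microgrids support the same floor, then every interconnection is feasible, and its high-voltage solution dominates the witnesses.
\end{lemma}
\begin{proof}
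Assign to each copy the witness of its microgrid. By \eqref{guarantee}, every tie neighbor of a port $i$ has voltage at least $w_i$. The current leaving $i$ through tie lines is thus at most $g_i(x_i-w_i)$, where $g_i\in[e_i,E_i]$ is their total conductance. Inequality \eqref{balance} holds on this whole interval, so we have a subsolution. Apply Lemmas~\ref{greatest} and~\ref{bounds}.
\end{proof}

\subsection{Worst-case trees}
For the converse we realize the virtual sources physically. A port is joined by many weak lines to many copies of a grid with a low voltage. Each copy receives little current, so together they act as a stiff source.

Fix $\delta>0$ with $\delta\le E_i-e_i$ for all ports. Let $\Gamma=(0,\delta]$. If there are no supply ports, we also allow $\Gamma=\{\delta\}$. A \emph{$\Gamma$-loading} of a microgrid assigns to each port $i$ a number
\begin{equation*}
g_i=n_i\gamma_i\in[e_i,E_i-\delta],\qquad n_i\in\mathbb Z_{\ge0},\quad\gamma_i\in\Gamma .
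\end{equation*}

\begin{defn}
\emph{$\Gamma$-trees} are defined recursively. Take one microgrid, the \emph{root}, with a $\Gamma$-loading. For each port $i$ with $n_i>0$, choose a $\Gamma$-tree $T_i$ that has already been constructed and a port $j_i$ of its root that is compatible with $i$. Add $n_i$ new copies of $T_i$, and join $i$ to each copy of $j_i$ by a line of conductance $\gamma_i$.
\end{defn}

Each root port has a spare conductance of at least $\delta$, so every $\Gamma$-tree is a radial interconnection. Every microgrid is the root of some $\Gamma$-tree. This follows by induction along the catalogue, using $g_i=e_i$ and Assumption~\ref{as}.

For a node $i$ of the catalogue, let the \emph{worst-case voltage} $\ell_i$ be the infimum of the high-voltage solution over all copies of $i$ in all feasible interconnections. By Lemma~\ref{bounds} we have $\ell\ge\Vl$. The next lemma is the main step of the paper.

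\begin{lemma}\label{trees}
Suppose all $\Gamma$-trees are feasible. Then there is a floor $u$, with $\Vl\le u\le\Vh$, that has the following property. For each microgrid and each $\Gamma$-loading $g$, there is a profile $x$ with $\ell\le x\le\Vh$ that satisfies \eqref{guarantee}, satisfies
\begin{equation}\label{approx}
F_i(x)+g_i(x_i-w_i)\le\delta\Vh
\end{equation}
at all load ports, and satisfies $F_i(x)\le0$ at all other loads.
\end{lemma}
\begin{proof}
Let $T$ be a $\Gamma$-tree with current balance $F^T$. Let $\mc X_T$ be the set of its profiles $V\le\Vh$ such that $F^T_i(V)\le\delta\Vh$ at the load ports of the root, and $F^T_i(V)\le0$ at all other loads. This set contains the high-voltage solution. By Lemma~\ref{greatest} it has a greatest element $V^T$, and $V^T\ge\ell$ on the root. Define
\begin{equation*}
u_\alpha:=\inf V^T_j ,
\end{equation*}
where $T$ ranges over all $\Gamma$-trees and $j$ over the root ports of $T$ of class $\alpha$.

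Fix a microgrid, a $\Gamma$-loading $g$ and $\varepsilon>0$. For each port $i$ with $n_i>0$, choose $T_i$ and a compatible root port $j_i$ with $V^{T_i}_{j_i}\le w_i+\varepsilon$. Let $T$ be the resulting $\Gamma$-tree, and let $x$ be the restriction of $V^T$ to the root. Since $T$ itself takes part in the infimum, $x$ satisfies \eqref{guarantee}.

Let $V'$ be the restriction of $V^T$ to one of the copies of $T_i$. The only line leaving this copy joins $j=j_i$ to $i$. If $j$ is a load, then $F^T_j(V^T)\le0$ reads
\begin{equation*}
F^{T_i}_j(V')\le\gamma_i(x_i-V'_j)\le\delta\Vh .
\end{equation*}
At all other loads of the copy, $F^{T_i}(V')$ is nonpositive. Hence $V'\in\mc X_{T_i}$, and so $V'_j\le V^{T_i}_j\le w_i+\varepsilon$.

The tie lines at port $i$ therefore carry away a current of at least $g_i(x_i-w_i-\varepsilon)$. As $V^T\in\mc X_T$, we obtain
\begin{equation*}
F_i(x)+g_i(x_i-w_i-\varepsilon)\le\delta\Vh
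\end{equation*}
at the load ports, and $F_i(x)\le0$ at the other loads. Let $\varepsilon\to0$. Since $\Vl\le x\le\Vh$, a subsequence of the profiles $x$ converges to a profile with the stated properties.
\end{proof}

\subsection{Main Theorem: Exact plug-and-play solvability}
The profile in Lemma~\ref{trees} depends on the loading. It remains to let $\delta$ tend to zero and to remove this dependence by convexity.

\begin{theorem}[Common Voltage Floor]\label{main}
For a catalogue that satisfies Assumption~\ref{as}, the following are equivalent:
\begin{enumerate}
\item[i)] The catalogue is plug-and-play solvable;
\item[ii)] Every radial interconnection is feasible;
\item[iii)] There is a voltage floor that every microgrid supports.
\end{enumerate}
In this case the worst-case voltages $\ell$ are witnesses for a common floor, and they dominate all witnesses for all common floors.
\end{theorem}
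\begin{proof}
Lemma~\ref{sufficient} shows that iii) implies i), and clearly i) implies ii). Assume ii). Apply Lemma~\ref{trees} with $\Gamma=(0,\delta]$ along a sequence $\delta\to0$ for which the floors converge, and call the limit $u$.

Fix a microgrid. Let $X$ be the compact set of its profiles that satisfy $\ell\le x\le\Vh$ and \eqref{guarantee}. Any $g$ with $e_i\le g_i<E_i$ at the ports is a $\Gamma$-loading for all small $\delta$. Passing to the limit in \eqref{approx} along a subsequence, we find an $x\in X$ that satisfies \eqref{balance} for this $g$. Compactness extends this to the closed intervals. Writing $\Psi_i(x,g_i)$ for \eqref{psi}, we have shown:
\begin{equation}\label{each}
\begin{gathered}
\text{for each $g$ with $e\le g\le E$ there is $x\in X$}\\
\text{with $\Psi_i(x,g_i)\le0$ at all loads $i$.}
\end{gathered}
\end{equation}

Let $Z$ be the set of pairs of vectors $(s,t)$ for which some $x\in X$ satisfies $s_i\ge\Psi_i(x,e_i)$ and $t_i\ge\Psi_i(x,E_i)$ at all loads. In the variables $x^2$, the set $X$ is a compact box and the $\Psi_i$ are convex. Hence $Z$ is closed and convex.

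Suppose that $0\notin Z$, and separate it strictly from $Z$. Since $Z$ is closed upwards, we obtain vectors $a,b\ge0$ with
\begin{equation*}
\sum_i\bigl(a_i\Psi_i(x,e_i)+b_i\Psi_i(x,E_i)\bigr)>0\quad\text{for all }x\in X .
\end{equation*}
Choose $g_i\in[e_i,E_i]$ with $(a_i+b_i)g_i=a_ie_i+b_iE_i$. The sum equals $\sum_i(a_i+b_i)\Psi_i(x,g_i)$, which contradicts \eqref{each}. Thus $0\in Z$, which means that $X$ contains a witness. This proves iii).

The witnesses just found satisfy $x\ge\ell$. By Lemma~\ref{sufficient}, every witness for a common floor satisfies $x\le\ell$. The last claim follows.
\end{proof}

Once a floor has been published, a new type of microgrid can be admitted on its own data, and no other microgrid has to be tested again. The theorem also gives the following.

\begin{corollary}
Under Assumption~\ref{as}, the demand vectors for which the catalogue is plug-and-play solvable form a convex set. Moreover, all interconnections have a solution that meets given lower voltage limits $V^{\min}$ if and only if there is a common floor with witnesses $x\ge V^{\min}$.
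\end{corollary}
\begin{proof}
The conditions $x>0$, \eqref{guarantee} and $\Psi_i\le0$ define a convex set in $(x^2,u^2,P)$, which we project onto $P$. Both statements about $V^{\min}$ say that the catalogue is plug-and-play solvable with $\ell\ge V^{\min}$.
\end{proof}

With resistive lines, solvability of every fixed topology even rules out a collapse caused by switching.

\begin{corollary}
Let a catalogue satisfying Assumption~\ref{as} be plug-and-play solvable. Let each load obey $C_i\dot V_i=-F_i(V)$ with $C_i>0$. Suppose the grid changes from one interconnection to another finitely often in bounded time, and the copies that remain keep their voltages. If every copy starts with $V\ge\ell$, then the trajectory exists for all time and satisfies $V\ge\ell$.
\end{corollary}
\begin{proof}
By Theorem~\ref{main} and the proof of Lemma~\ref{sufficient}, $\ell$ is a subsolution of every interconnection. If $V\ge\ell$ and $V_i=\ell_i$, then $F_i(V)\le F_i(\ell)\le0$. The vector field thus does not point out of the set $\{V\ge\ell\}$, and it is globally Lipschitz there. The set is therefore forward invariant, and solutions in it are global.
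\end{proof}

\subsection{Universal ports}
We say that microgrids have \emph{universal ports} if there is a single class, compatible with itself, all $e_i$ are zero, every microgrid has a port, and every load is path-connected to a source of its own microgrid. A floor is then a scalar. By \eqref{guarantee}, it suffices to check \eqref{balance} for $g_i=E_i$.

Let $J(\mc M)$ be the set of floors that $\mc M$ supports. We call an infinite family of microgrids plug-and-play solvable if all its finite subfamilies are.

\begin{theorem}\label{universal}
For microgrids with universal ports:
\begin{enumerate}
\item[i)] $J(\mc M)$ is a compact interval, possibly empty;
\item[ii)] A family is plug-and-play solvable if and only if its intervals have a common point. This holds if and only if every subfamily with at most two members is plug-and-play solvable;
\item[iii)] The maximal plug-and-play solvable families are exactly the families $\mc C_u:=\{\mc M\mid u\in J(\mc M)\}$ with $u\ge0$.
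\end{enumerate}
\end{theorem}
\begin{proof}
i) Convexity in $(x^2,u^2)$ shows that $J(\mc M)$ is an interval. Witnesses are subsolutions of $\mc M$ in island mode. By Lemma~\ref{bounds} they are bounded, and so is $J(\mc M)$.

To see that it is closed, let $u_n\in J(\mc M)$ converge to $u$. We may assume $u_n>0$. Join each port $i$ to a new source of voltage $u_n$ by a conductance $E_i$. A witness for $u_n$ is a subsolution of this grid. By Lemmas~\ref{greatest} and~\ref{bounds}, applied to this grid as a catalogue without ports, it has a high-voltage solution $x^n$, which is again a witness. Pass to a subsequence with $x^n\to x\ge0$. If $x$ has a zero entry, then some load $i$ with $x_i=0$ has a neighbor in $\mc M$ with a positive entry. Then
\begin{equation*}
P_i/x^n_i=-(Yx^n)_i+E_i(u_n-x_i^n)
\end{equation*}
has a finite positive limit, which is impossible as $x_i^n\to0$. Hence $x>0$, and $x$ is a witness for $u$.

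ii) Compact intervals have a common point as soon as any two of them do. Apply Theorem~\ref{main} to the finite subfamilies.

iii) By ii), each $\mc C_u$ is plug-and-play solvable, and each plug-and-play solvable family lies in some $\mc C_u$. It remains to show that $\mc C_u\subseteq\mc C_{u'}$ forces $u'=u$. Consider one source of voltage $s$, joined to one load port by a unit line. If $u>0$, take $s=2u$ and $P=u^2$. Then $F(x)=(x-u)^2/x$ and $J=\{u\}$. If $u=0$, take $P=0$. Then $J=[0,s]$, where $s>0$ is arbitrary.
\end{proof}

\subsection{Example of exact plug-and-play solvability}
\begin{example}
Let a source of $1$ volt feed load $1$, which feeds load $2$, both through unit lines. Let $P_1=0$ and $P_2=P>0$, and let both loads be universal ports with bound $E$. In island mode this microgrid is feasible for $P\le\frac18$. Condition \eqref{balance} reads
\begin{align*}
2x_1-1-x_2+E(x_1-u)&\le0,\\
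x_2-x_1+P/x_2+E(x_2-u)&\le0 .
\end{align*}
Since $u\le x_2$, these imply
\begin{equation*}
P\le x_2(x_1-x_2)\le\frac{x_2(1-x_2)}{2+E},
\end{equation*}
and equality is possible with $u=x_2$. By Theorem~\ref{main}, all interconnections are feasible if and only if
\begin{equation*}
P\le\frac1{4(2+E)},
\end{equation*}
and then $\ell_2=\frac12\bigl(1+\sqrt{1-4(2+E)P}\bigr)$.

With virtual shunts, that is $u=0$, eliminating $x_1$ gives a limit that is smaller by the factor $E^2+3E+1$. For $E=2$ the virtual microgrid of \cite{source} is feasible up to $P=\frac1{176}$, whereas the exact limit is $\frac1{16}$. For $\frac1{16}<P\le\frac18$, each copy is feasible alone but some radial interconnection of identical copies is not.
\end{example}

\section{Microgrids with Standardized Cables}\label{standard}
The proof of necessity splits a tie conductance over many lines. This section examines two ways of restricting that freedom, which turn out to have very different effects.

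\subsection{Cables with one conductor}
Suppose that only one cable, of conductance $\delta$, is available. A common floor is still sufficient, and it is nearly necessary when the ports accept many cables.

\begin{theorem}\label{cables}
For every catalogue with universal ports there is a constant $\kappa$ with the following property. Let $\delta>0$ be such that all $E_i/\delta$ are integers. Suppose that every radial interconnection whose tie lines all have conductance $\delta$ is feasible. Then the microgrids with demands $P/(1+\kappa\delta)$ support a common floor.
\end{theorem}
\begin{proof}
On each microgrid, let $y$ be the profile with $(Yy)_i+2E_iy_i=0$ at all loads. It exists by Section~\ref{prelim}. Choose $\kappa\ge0$ with $\kappa E_iy_i^2\ge2\Vh^2$ at all load ports.

Let $u$ and $x$ be given by Lemma~\ref{trees}, with $\Gamma=\{\delta\}$ and the loading $E_i-\delta$. We evaluate $\Psi_i$ at $g_i=E_i$, at the two points $(x^2,u^2,P)$ and $(y^2,0,0)$. At a load port, \eqref{approx} bounds the first value by
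\begin{equation*}
x_i\bigl(\delta\Vh+\delta(x_i-u)\bigr)\le2\delta\Vh^2,
\end{equation*}
and the second value is $-E_iy_i^2$. At the other loads both values are nonpositive.

Average the two points with weights proportional to $1$ and $\kappa\delta$. By convexity, $\Psi_i\le0$ at the average. The source voltages and \eqref{guarantee} are preserved, the floor is the same for all microgrids, and the demands are $P/(1+\kappa\delta)$.
\end{proof}

\subsection{Connectors with several pins}
A \emph{connector} is an ordered list of seven loads, its \emph{pins}, and is either a plug or a socket. Different connectors have no pin in common. A cable joins a plug to a socket by seven unit lines, pin to pin. An \emph{assembly} of a microgrid consists of finitely many copies and of cables between different copies, with at most one cable per connector.

\begin{theorem}\label{undecidable}
No algorithm decides, for a microgrid with rational data and seven-pin connectors, whether all its assemblies are feasible. This holds even if the microgrid is feasible in island mode, one demand is positive, and all other demands are zero.
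\end{theorem}

The proof reduces from Post's correspondence problem. Given pairs of words $(r_a,s_a)$, $a=1,\dots,k$, over $\{1,2\}$, it asks for a \emph{match}: a nonempty sequence with $r_{a_1}\cdots r_{a_t}=s_{a_1}\cdots s_{a_t}$. This problem is undecidable \cite{post}. Its encoding by matrices, and the device of perturbing a uniform matrix, come from the theory of probabilistic automata. See \cite{bc}, and see \cite{rote} for a version with seven states and for the earlier work of Paterson, Claus and Turakainen. What has to be added is a resistive network that multiplies the matrices exactly, although its lines conduct in both directions. We obtain one by keeping the pivots of a block elimination constant along a chain.

\begin{proof}
\emph{Matrices.} Read two words as ternary numbers $\xi$ and $\eta$. Appending the pair $a$ acts affinely on $(\xi,\eta)$. It therefore acts by an integer matrix $A_a$ on $\mu=(1,\xi,\eta,\xi^2,\xi\eta,\eta^2)\T$. Put $\mu_0=(1,0,\dots,0)\T$, and define $c$ by $c\T\mu=2(\xi-\eta)^2-1$. Then $a_1,\dots,a_t$ is a match if and only if
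\begin{equation}\label{match}
c\T A_{a_t}\cdots A_{a_1}\mu_0<0 .
\end{equation}
Let $\Theta$ be a rational $7\times6$ matrix of rank $6$ with first row $c\T$ and $\one\T\Theta=0$. Put $N_a=\Theta A_a(\Theta\T\Theta)\inv\Theta\T$, so that $N_a\Theta=\Theta A_a$. With $Q=\frac17\one\one\T$ and $\Pi=I-Q$, define
\begin{gather*}
H=Q+2\Pi,\qquad G=(H+I)\inv H=\tfrac12Q+\tfrac23\Pi,\\
D=I+G=\tfrac32Q+\tfrac53\Pi,\qquad B_a=\varepsilon(Q+\varepsilon N_a),\\
K_a=\begin{pmatrix}I&-B_a\T\\-B_a&H+B_aD\inv B_a\T\end{pmatrix},\quad z^a=\varepsilon\Theta A_a\mu_0 .
\end{gather*}
The matrix $H$ has off-diagonal entries $-\frac17$ and row sums $1$. We can thus compute a rational $\varepsilon>0$ such that, for all $a$, the matrix $K_a$ has nonpositive off-diagonal entries and positive row sums, and $\one+Hz^a>0$.

\emph{Modules.} A symmetric matrix $K$ with nonpositive off-diagonal entries and positive row sums is the block $Y_{LL}$ of a grid. Indeed, join loads $i$ and $j$ by the conductance $-K_{ij}$, and join load $i$ to a source of its own by $(K\one)_i$. In this way we build the following modules.
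\begin{itemize}
\item \emph{Start module $a$} has a plug, with $Y_{LL}=H$ and source voltages $\one+Hz^a$.
\item \emph{Letter module $a$} has a socket (first block) and a plug (second block), with $Y_{LL}=K_a$ and source voltages $1$.
\item The \emph{end module} has a socket, with $Y_{LL}=I$. Its first pin has demand $P=\frac{105}{64}$ and a source of voltage $1+P$. Its other sources have voltage $1$.
\end{itemize}
All remaining demands are zero. The microgrid is the disjoint union of these $2k+1$ modules. It can be made connected by lines between sources, which do not affect $F$.

In an assembly the modules form paths and cycles, and the equations of these components are independent. A component without an end module has linear equations $Y_{LL}V_L=b$ with $b>0$, so it is feasible. A component without a start module has the solution $V_L=\one$. In particular, the microgrid is feasible in island mode. Every other component is a chain consisting of a start module $a_1$, letter modules $a_2,\dots,a_t$ and the end module. Each such chain occurs in some assembly.

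\emph{Elimination along a chain.} Write $\one+q$ for the voltages of a plug and $\one+p$ for those of a socket. We claim that, once all earlier pins are eliminated, the current flowing from a plug into the chain behind it is $H(q-z)$, for some $z$ in the range of $\Theta$. For the start module this holds with $z=z^{a_1}$.

If the claim holds at a plug, its current balance is $H(q-z)+q-p=0$. The current from the next socket into the cable is then $p-q=G(p-z)$. Suppose this socket belongs to letter module $a$, with plug voltages $\one+q'$. The balance at the socket is $Dp=B_a\T q'+Gz$, and the current at the new plug is
\begin{equation*}
(H+B_aD\inv B_a\T)q'-B_ap=H(q'-z'),
\end{equation*}
where $z'=H\inv B_aD\inv Gz=\frac{\varepsilon^2}{5}N_az$. This proves the claim. At the last plug, $z$ is a positive multiple of $\Theta A_{a_t}\cdots A_{a_1}\mu_0$, so $z_1<0$ if and only if \eqref{match} holds.

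At the end module let $v=1+p_1$, and let $f$ be the first unit vector. The balance is $Dp=Gz+P(1-1/v)f$. We have $(D\inv)_{11}=\frac23\cdot\frac17+\frac35\cdot\frac67=1/P$. The balance thus reduces to $v-1=\frac25z_1+1-1/v$, that is,
\begin{equation*}
(v-1)^2/v=\tfrac25z_1 .
\end{equation*}
If $z_1<0$, there is no root $v>0$ and the chain is infeasible. Otherwise there is a root $v\ge1$. Back substitution then gives voltages with $Y_{LL}V_L=b$, where $b>0$ because $1+P-P/v>0$. Hence $V_L>0$ and the chain is feasible.

All assemblies are therefore feasible if and only if there is no match.
\end{proof}

Feasibility of one assembly is a system of polynomial equations and inequalities, and is decidable. A microgrid that fails can thus be recognized by enumerating its assemblies. It follows that no system of finite, algorithmically checkable certificates accepts exactly those microgrids whose assemblies are all feasible. The construction works arbitrarily close to the load limit, so it does not exclude tests that allow a margin.

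\section{Conclusion and Future Research}\label{concl}
For resistive DC microgrids with bounded total tie conductances and hierarchical supply, we have shown that feasibility of all interconnections is equivalent to a common voltage floor. Virtual shunts thus become an exact tool once they are tied to a suitable voltage instead of to ground. How lines may be attached is essential, since with seven-pin connectors the exact problem has no algorithmic solution.

It remains open whether the exact problem is decidable when each port accepts one single-conductor cable, and what the least number of pins in Theorem~\ref{undecidable} is. Other questions are the size of the smallest infeasible interconnection when no floor exists, and a counterpart of Theorem~\ref{main} for AC power flow.

\end{document}
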